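# OPTIMAL EXPONENTS FOR STRONGLY POLYNOMIAL APPROXIMATION OF SHORTEST PATHS WITH MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

We give two strongly polynomial schemes that approximate all Pareto optimal $s$–$t$ paths of a graph with $m$ edges and a fixed number $d$ of additive objectives. Up to factors polynomial in $\log m$ and $1/\epsilon$, the first takes $m^{d-1}$ time on directed graphs when $d\ge4$. The second takes $m^{d-2}$ time on undirected graphs when $d$ exceeds a (very large) absolute constant. Neither exponent can be lowered, since the output may have to be almost that large. Thus, with many objectives, undirected graphs save exactly one power of $m$.

**1. Introduction.** This note asks what it costs to approximate the Pareto optimal paths of a graph when the running time may not depend on the magnitude of the data. We are given a graph with $m\ge2$ edges and no isolated vertices, and two vertices $s\ne t$. Each edge $e$ has a vector $c(e)$ of $d$ positive *costs*, and $c(P)$ is the sum of these vectors over a path $P$. A finite set $Y$ of vectors is an *$\alpha$-cover* if

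(i) for every $y\in Y$ some $s$–$t$ path $P$ has $c(P)\le y$, and

(ii) for every $s$–$t$ path $P$ some $y\in Y$ has $y\le\alpha c(P)$.

Choosing a path for each vector of a $(1+\epsilon)$-cover gives an approximate Pareto set in the usual sense. Our algorithms list the vectors; a path for any of them can be recovered by tracing back the computation. Throughout, $d$ is fixed, $0<\epsilon\le1$, and time is the number of arithmetic operations and comparisons. The notation $O^*$ hides factors $(\epsilon^{-1}\log m)^{O(d)}$.

Fully polynomial approximation schemes (FPAS) for this problem go back to Hansen (1980) and Warburton (1987). If all path costs lie between 1 and $C$, a cover of size $O((\epsilon^{-1}\log C)^{d-1})$ exists (Papadimitriou and Yannakakis 2000). The scheme of Tsaggouris and Zaroliagis (2009) likewise has a factor $(\log C)^{d-1}$ in its running time.

Hassin (1992) removed the dependence on $C$ for the restricted shortest path problem. He remarked, without giving a bound, that his ideas extend to the Pareto optima of several objectives. Ashvinkumar (2026) recently gave a near-linear scheme for a single vector of budgets, all of which may be slightly exceeded. Every path cost is within a factor $m$ of an edge cost, so there are $O^*(m^{d-1})$ budget vectors to try, and this approach gives $O^*(m^d)$ time. We know of no better published strongly polynomial bound, for directed or undirected graphs. We prove the following.

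THEOREM 1. *For $d\ge4$, a $(1+\epsilon)$-cover of a directed or undirected graph can be computed in $O^*(m^{d-1})$ time.*

THEOREM 2. *There is an absolute constant $d_0$ such that, for $d\ge d_0$, a $(1+\epsilon)$-cover of an undirected graph can be computed in $O^*(m^{d-2})$ time.*

THEOREM 3. *Let $d\ge3$ and $\eta>0$.*

(a) *For some $\epsilon=\epsilon(d,\eta)>0$ there are arbitrarily large undirected graphs in which every $(1+\epsilon)$-cover has at least $m^{d-2-\eta}$ elements.*

(b) *There are arbitrarily large acyclic directed graphs in which every 2-cover has at least $m^{d-1-\eta}$ elements.*

Both algorithms are deterministic. The main result is the pair formed by Theorems 2 and 3(a); even the existence of a cover of size $O^*(m^{d-2})$ appears to be new. Our value of $d_0$ is very large, and for $4\le d<d_0$ we only place the undirected exponent between $d-2$ and $d-1$.

The exponent $d-2$ arises as follows. Once one objective is confined to a polynomial range, the exponent drops by one, even in a directed graph. Until then, the negligible edges of an undirected graph can be contracted, and we show that the graph shrinks faster than the subproblems multiply. No more can be saved, because an objective of small range can count edges and so force a direction of travel.

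Several tools have precedents. Contracting short edges to avoid a dependence on the lengths appears in Klein and Sairam (1992). It is also used by Bringmann, Künnemann and Węgrzycki (2019), who found that direction matters in strongly polynomial approximation of all-pairs distances. Simplifying a problem within each cell of a recursive partition follows Eppstein (1994) and Chan (2013). Our shrinking lemma is in the spirit of Subbotovskaya (1961), and one of its cases resembles the sampling lemma of Karger, Klein and Tarjan (1995). Recursive constructions of graphs with many optimal paths go back to Carstensen (1983).

After some notation in §2, we present the first scheme in §3. In §4 and §5 we show how to split an undirected problem, and §6 contains the second scheme. The lower bounds are proved in §7.

**2. Colors and classes.** In a *colored graph* each edge has one color and a positive length, and $c_l(P)$ is the total length of the edges of color $l$ in $P$. We color the input by replacing each edge $e$ with a path of $d$ edges, the $l$th having color $l$ and length $c_l(e)$. The result has at most $N=(d+1)m$ vertices and fewer than $N$ edges. Set
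$$K=20N^2/\epsilon .$$
We use freely the fact that a walk contains a path with the same ends and no greater cost.

A finite set of lengths is divided into *classes* as follows. Let $\theta_1$ be the least length, and let $\theta_{p+1}$ be the least length that is at least $K\theta_p$. Class $p$ consists of the lengths in $[\theta_p,K\theta_p)$. We put $\theta_0=0$. Then
$$\text{every length of class at most } p-2 \text{ is less than } \theta_p/K. \tag{1}$$
In particular, an interval $[\theta,K\theta)$ meets at most two classes.

For a vertex $v$ and a color $l$, consider the least number of intervals of the form $[\theta,K\theta)$ that cover the lengths of the edges of color $l$ at $v$. The *width* of a colored graph is the number of vertices plus the sum of these numbers over all $v$ and $l$. The colored input has width $O(m)$.

**3. First FPAS: partitioning into boxes.** We allow an additional color of small range, which will be needed in §4.

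LEMMA 1. *Let $H$ be a directed graph with at most $N$ vertices, colors $0,\dots,k$ where $1\le k\le d$, width $w=O(N)$, and no parallel edges of the same color. Suppose that the lengths of color 0 lie in an interval $[q/K,Kq]$. Then a $(1+\epsilon/2)$-cover of $H$ can be computed in $O^*(w^{\max\{k-1,3\}})$ time.*

Theorem 1 is the case $k=d$ with no edges of color 0, undirected edges being replaced by opposite pairs. The rest of this section proves the lemma. We may assume $q=1$.

*Scaling.* Form the classes of each color $l\ge1$ separately, with thresholds $\theta_{l,p}$. The *type* of a path is the vector $j=(j_1,\dots,j_k)$ of the highest classes it uses, with $j_l=0$ if it avoids color $l$. A path of type $j$ has $c_l(P)\ge\theta_{l,j_l}$.

For an integer vector $j$, let $H_j$ consist of the edges of color 0 and, for each $l\ge1$, the edges of color $l$ and class at most $j_l$. Let $\varphi(j)$ be the least value of $c_0$ on an $s$–$t$ path of $H_j$, or $\infty$ if there is none. The function $\varphi$ is nonincreasing, and its finite values lie in $\{0\}\cup[1/K,NK]$.

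When each $j_l$ is zero or a class number, we give the edges of $H_j$ *scaled* lengths $\hat c$. Color 0 is unchanged. An edge of color $l\ge1$ and length $\ell$ gets scaled length 0 if its class is at most $j_l-2$, and $\max\{\ell/\theta_{l,j_l},1/K\}$ otherwise. All scaled lengths lie in $\{0\}\cup[1/K,K]$. By (1), every path of $H_j$ satisfies
$$|\theta_{l,j_l}\hat c_l(P)-c_l(P)|\le N\theta_{l,j_l}/K,\qquad l=1,\dots,k. \tag{2}$$

*Boxes.* The *indices* of a color $l\ge1$ are 0 and its class numbers. The *weight* of index $p$ is one plus the number of vertices that meet an edge of color $l$ and class $p-1$ or $p$. The total weight of a color is at most $7w$.

At depth 0 the indices of each color form one interval. To reach the next depth, split every interval with more than one index into its weighted median and the two parts beside it, each of at most half the weight. At depth $h$ a color has fewer than $2^{h+1}$ intervals, and each is a singleton or has weight at most $7w/2^h$. At depth $h^*=\lceil\log_2 7w\rceil$ all are singletons.

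A *box* of depth $h$ is a product of $k$ intervals of that depth, one for each color. We write it as $[a,z]$, where $a$ and $z$ are its extreme corners. It has at most $3^k$ children.

An edge of color $l\ge1$ is *pending* in $[a,z]$ if $a_l<z_l$ and its class lies between $a_l-1$ and $z_l$. The other edges of $H_z$ are *settled*. A settled edge belongs to $H_j$ for every $j$ in the box, always with the same scaled length, and it remains settled in the children. The *terminals* of the box are $s$, $t$ and the ends of its pending edges. There are $O(w/2^h)$ of them, and they are terminals of the parent as well.

*Tables.* Let $g=1+\lceil\log_2N\rceil$, $\delta=\epsilon/(20(h^*+1)g)$ and $\lambda=1+\epsilon/10$, so that $(1+\delta)^{(h^*+1)g}\le\lambda$. Let $\Gamma$ consist of 0 and the numbers $(1+\delta)^i/K$, $i\ge0$, up to the first that exceeds $2NK$. Then $|\Gamma|^{2k+2}=O^*(1)$.

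For terminals $u,v$ of a box of depth $h$ we compute a set $T(u,v)\subseteq\Gamma^{k+1}$ with two properties.

(A) Each of its vectors is at least the scaled cost of some $u$–$v$ path of settled edges.

(B) For each such path $P$, it contains a vector that is at most $(1+\delta)^{(h+1)g}\hat c(P)$.

Start with the table of the parent. (For the root, imagine a parent with an empty table, in which all edges are pending and all vertices are terminals.) Insert the zero vector in each $T(u,u)$, and insert the scaled cost of each newly settled edge, rounded up to $\Gamma$. Then, $g-1$ times, replace every $T(u,v)$ by the set of rounded-up sums $y+y'$ with $y\in T(u,u')$ and $y'\in T(u',v)$, where $u'$ ranges over the terminals of the parent. Vectors beyond the range of $\Gamma$ are dropped. Finally, restrict the table to the new terminals.

Property (A) is clearly preserved. For (B), cut $P$ at the terminals of the parent. There are fewer than $N$ pieces, and each is a newly settled edge or a path of edges settled in the parent. The $g-1$ rounds join them. The initial rounding and each round lose a factor of at most $1+\delta$. The vectors involved have entries at most $\lambda NK$, so none is dropped. The time is $O^*((w/2^h)^3)$.

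The table gives estimates $\varphi^-$ of $\varphi(a-2)$ and $\varphi^+$ of $\varphi(z)$, where 2 is subtracted in every coordinate. The edges of $H_{a-2}$ are exactly the settled edges whose scaled cost vanishes in colors $1,\dots,k$. So we let $\varphi^-$ be the least $y_0$ such that $(y_0,0,\dots,0)\in T(s,t)$, or $\infty$ if there is none. We let $\varphi^+$ be the $s$–$t$ distance in the graph on the terminals in which each table entry $y$ is an edge of length $y_0$ and each pending edge has length 0. By (A) and (B), each estimate lies between the true value and $\lambda$ times that value.

**Procedure BOX$(a,z)$.**

1. Compute the table, $\varphi^-$ and $\varphi^+$.
2. If $\varphi^+=\infty$, return. If $\varphi^-\le\lambda^2\varphi^+$, output $(\varphi^-,\theta_{1,a_1},\dots,\theta_{k,a_k})$ and return.
3. If the depth is less than $h^*$, apply BOX to each child. Otherwise, for each $y\in T(s,t)$, output the vector with entries $y_0$ and $\theta_{l,a_l}(y_l+N/K)$, $l=1,\dots,k$.

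We apply BOX to the root. Vectors output in Step 2 satisfy (i) by (1), and those output in Step 3 satisfy it by (A) and (2).

To verify (ii), let $P$ have type $j$, and follow the boxes containing $j$. In all of them $\varphi(z)\le c_0(P)<\infty$. If one of them stops in Step 2, its output is at most $\lambda^3c(P)$. Otherwise (B) and (2) give an output in Step 3 that is at most $(\lambda+3N/K)c(P)$. Both factors are at most $1+\epsilon/2$.

It remains to count the boxes that reach Step 3. Such a box has $\varphi(z)<\infty$ and $\varphi(a-2)>\lambda\varphi(z)$. The boxes of depth $h$ form a grid with $O(2^{h(k-1)})$ diagonals in the direction $(1,\dots,1)$. Suppose that $[a,z]$ and $[a',z']$ both reach Step 3, and that the second lies at least two places further along the same diagonal. Then $a'-2\ge z$, and so
$$\varphi(z)\ge\varphi(a'-2)>\lambda\varphi(z').$$
Hence only $O(\epsilon^{-1}\log K)$ boxes of a diagonal reach Step 3. The total time is
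$$\sum_{h\le h^*}O^*\big(2^{h(k-1)}(w/2^h)^3\big)=O^*\big(w^{\max\{k-1,3\}}\big).\qquad\square$$

**4. Reduction, windows and splitting.** In this section and the next two, graphs are undirected, with colors $1,\dots,d$ and at most $N$ vertices. The *rank* $r_l$ of color $l$ is the size of a spanning forest of the edges of that color. The rank of the graph is $r=\sum_l r_l$.

To *reduce* a graph, first replace the edges of each color by their metric closure. Two distinct vertices connected in color $l$ are then joined by a single edge of that color, whose length is their distance. Next, delete vertices other than $s$ and $t$ that meet at most one color, as long as there are any. By the triangle inequality, neither step changes which sets are covers. Neither step increases any $r_l$.

In a reduced graph with $n$ vertices, every vertex except $s$ and $t$ meets at least two of the spanning forests. Hence $n\le r+2$.

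We first treat the paths for which one objective lies in a narrow *window*.

LEMMA 2. *Given a reduced graph with $n$ vertices, a color $l$ and a number $q>0$, one can compute in $O^*(n^{\max\{d-2,3\}})$ time a set that satisfies* (i), *and satisfies* (ii) *with $\alpha=1+\epsilon/2+6N/K$ for all paths with $q\le c_l(P)\le Kq$.*

PROOF. Delete the edges of color $l$ that are longer than $Kq$, and lengthen those shorter than $q/K$ to $q/K$. The paths in question survive, and $c_l$ grows on them by a factor of at most $1+N/K$. This color will be color 0 of Lemma 1.

We thin out each other color to make the width $O(n)$. Let $D$ be its distance function and $F$ a minimum spanning forest. Form the classes of the lengths in $F$. For each $p$, choose a representative vertex in every component of the subforest of classes at most $p-2$.

Given an edge $uv$ of this color, let $p$ be the highest class on the $u$–$v$ path of $F$, so that $D(u,v)\ge\theta_p$. Let $u'$ and $v'$ be the representatives of $u$ and $v$ for this $p$. We keep only $F$ and the edges $u'v'$ that arise in this way. By (1), the paths of $F$ from $u$ to $u'$ and from $v'$ to $v$ have length at most $N\theta_p/K$ each. Thus $uv$ can be replaced by a walk of length at most $(1+4N/K)D(u,v)$.

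The highest class on the $u'$–$v'$ path of $F$ is also $p$, so $\theta_p\le D(u',v')<K^2\theta_p$. The components of $u'$ and $v'$ each meet an edge of $F$ of class $p-1$ or $p$. So the number of representatives used for $p$ is at most twice the number of such edges. Summed over $p$ this is at most $4n$, and each use adds at most two to the width.

The width is therefore $O(n)$. Apply Lemma 1 with $k=d-1$, and note that $(1+\epsilon/2)(1+4N/K)\le\alpha$. $\square$

The remaining paths will be passed to smaller graphs. Fix the absolute constants $b=32$ and $\beta=b^{-31}/60$, and choose $0<\gamma<1$ such that
$$\exp\big(-\beta^2/(2b^2\gamma)\big)\le1/(8b^2). \tag{3}$$

**Procedure SPLIT$(G)$**, for a reduced graph $G$.

1. If some color has $r_l\ge\gamma r$, set $b_l=2$ for one such color and $b_l=1$ for the others. Otherwise set $b_l=b$ for all $l$.
2. For each $l$, sort a minimum spanning forest $F_l$ of color $l$ by nondecreasing length. Cut it into $b_l$ consecutive *blocks*, possibly empty, whose sizes differ by at most one.
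3. For each $x\in\prod_l\{1,\dots,b_l\}$ form a graph $G_x$ as follows. For every $l$, delete the edges of color $l$ whose ends are not connected by the first $x_l$ blocks of $F_l$. Then contract the first $x_l-1$ blocks of every $F_l$, and reduce.

Recall that the graphic rank of an edge set is the size of a spanning forest of that set. Before vertices are deleted in the reduction, the rank of color $l$ in $G_x$ equals the amount by which block $x_l$ of $F_l$ increases the graphic rank of the set of all contracted edges. It is therefore at most $\lceil r_l/b_l\rceil$.

**5. A shrinking lemma.** When all $b_l=b$, the last bound gives $b^d$ graphs of rank about $r/b$, which by itself leads only to the exponent $d$. We show that nearly all of these graphs are smaller by a further constant factor.

LEMMA 3. *There is an absolute constant $d_0\ge5$, and for each $d\ge d_0$ a number $r_0$, such that every reduced graph $G$ of rank $r\ge r_0$ satisfies*
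$$\sum_x r(G_x)^{d-2}\le\tfrac12\,r^{d-2}.$$

PROOF. Choose $d_0\ge5$ so that $(1-\gamma/3)^{d-2}\le1/4$ and $b^2(1-\beta)^{d-2}\le1/4$ for $d\ge d_0$. Choose $r_0$ so that $r\ge r_0$ implies
$$r\ge3/\gamma,\qquad d\le\beta r/b,\qquad 2d+2\le r/40,\qquad (1+bd/r)^{d-2}\le2 .$$

If some $r_l\ge\gamma r$, there are two graphs $G_x$. Each has rank at most $r-\gamma r/2+1/2\le(1-\gamma/3)r$, and we are done.

Otherwise $\sum_l r_l^2\le\gamma r^2$, and $r(G_x)\le r/b+d$ for every $x$. Let $x$ be uniformly distributed on $\{1,\dots,b\}^d$. It suffices to prove that
$$\Pr\big[r(G_x)>(1-\beta)r/b\big]\le1/(8b^2), \tag{4}$$
because then
$$\sum_x r(G_x)^{d-2}\le r^{d-2}\Big(b^2(1-\beta)^{d-2}+\tfrac18(1+bd/r)^{d-2}\Big)\le\tfrac12r^{d-2}.$$

We use two standard inequalities (see McDiarmid 1989). First, suppose that $X_l$ is a function of $x_1,\dots,x_l$ with values in an interval of length $2r_l$. Then $\sum_l(X_l-E[X_l\mid x_1,\dots,x_{l-1}])$ exceeds $\tau>0$ with probability at most $\exp(-\tau^2/(2\sum_l r_l^2))$. Second, suppose that changing $x_l$ changes $f(x)$ by at most $2r_l$, for each $l$. Then the same bound holds for the probability that $f(x)<Ef-\tau$. We take $\tau=\beta r/b$, for which the bound is at most $1/(8b^2)$ by (3).

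*Case 1: $n\le r/4$.* Here rank is lost because edges close cycles. Given $x_1,\dots,x_{l-1}$, start from the contracted edges of colors $1,\dots,l-1$ and add the blocks of $F_l$ in order. Let $\mu_{l,p}\le\lceil r_l/b\rceil$ be the increase in graphic rank caused by block $p$. Put
$$Y_l=\mu_{l,x_l},\qquad Z_l=\sum_{p<x_l}\mu_{l,p},\qquad X_l=Y_l-Z_l/b .$$
By submodularity of the graphic rank, $r(G_x)\le\sum_lY_l$. Also, $\sum_lZ_l$ is the graphic rank of all the contracted edges, so it is at most $n$. We have $|X_l|\le r_l$ and
$$E[X_l\mid x_1,\dots,x_{l-1}]=\frac1b\sum_{p=1}^b\mu_{l,p}\Big(1-\frac{b-p}{b}\Big)\le\frac{b+1}{2b}\Big\lceil\frac{r_l}b\Big\rceil\le0.52\Big\lceil\frac{r_l}b\Big\rceil .$$
Hence, except with probability $1/(8b^2)$,
$$r(G_x)\le\frac nb+0.52\Big(\frac rb+d\Big)+\tau\le(0.77+2\beta)\frac rb\le(1-\beta)\frac rb .$$

*Case 2: $n>r/4$.* Here rank is lost because vertices are deleted. Consider the multigraph formed by $F_1,\dots,F_d$, which has $r$ edges. At most $r/16$ vertices have degree greater than 32. At most $2(r/b+d)=r/16+2d$ vertices meet the first block of some forest. So at least $r/8-2d-2\ge r/10$ vertices other than $s$ and $t$ have neither property.

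For each such vertex $v$, fix a color $l$ that meets $v$, and let $p$ be the first block of $F_l$ that meets $v$. Call $v$ *lonely* if $x_l=p$ and $x_i=1$ for every other color $i$ that meets $v$. This has probability at least $b^{-32}$. A lonely vertex meets no contracted edge, and after the edge deletions of Step 3 it meets color $l$ and no other. The reduction therefore deletes it.

If a component of one color has $\sigma\ge2$ vertices and $\nu$ of them are deleted, its rank falls by $\min\{\nu,\sigma-1\}\ge\nu/2$. Writing $f(x)$ for the number of lonely vertices, we obtain
$$r(G_x)\le r/b+d-f(x)/2 .$$
Now $Ef\ge b^{-32}r/10=6\beta r/b$. Changing $x_l$ affects only the at most $2r_l$ vertices that meet $F_l$. So, except with probability $1/(8b^2)$, we have $f(x)\ge5\beta r/b$, and hence $r(G_x)\le(1-\beta)r/b$. This proves (4). $\square$

**6. Second FPAS: contraction.** Let $d\ge d_0$. We reduce the colored input, in $O(m^3)$ time, and apply the following algorithm.

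**Contraction Algorithm**, for a reduced graph $G$ of rank $r$.

1. If $s=t$, return the zero vector. If $r<r_0$, return the costs of all $s$–$t$ paths.
2. Apply SPLIT$(G)$. For each color $l$ and each $1\le p<b_l$, let $q$ be the greatest length in the first $p$ blocks of $F_l$, unless they are all empty. Apply Lemma 2 to $G$, $l$ and $q$.
3. For each $x$, apply the algorithm to $G_x$. Add to each resulting vector the vector $u(x)$, where $u_l(x)$ is the total length of the first $x_l-1$ blocks of $F_l$.
4. Return all the vectors found in Steps 2 and 3.

We show by induction on $r$ that the result is an $\alpha_r$-cover, where
$$\alpha_r=1+\epsilon/2+(6+r)N/K .$$
Since all ranks are less than $N$, we have $\alpha_r\le1+\epsilon$. Step 1 is exact, and otherwise Lemma 3 gives $r(G_x)\le r-1$.

The vectors of Step 2 satisfy (i) by Lemma 2. Let $y$ be a vector returned for $G_x$. There is an $s$–$t$ path of cost at most $y$ in the contracted graph. Its edges, together with all the contracted edges, connect $s$ to $t$ in $G$. Hence $y+u(x)$ satisfies (i).

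For (ii), let $P$ be an $s$–$t$ path of $G$. Let $x_l\ge1$ be the least number of initial blocks of $F_l$ that connect the ends of every edge of color $l$ in $P$. Whenever $u_l(x)>0$, let $q_l$ be the greatest length in the first $x_l-1$ blocks. These blocks fail to connect the ends of some edge of color $l$ in $P$. As $F_l$ is a minimum spanning forest, that edge has length at least $q_l$, and so $c_l(P)\ge q_l$.

If $c_l(P)\le Kq_l$ for one such $l$, then Step 2 supplies a vector that is at most $\alpha_0c(P)$. Otherwise $u(x)\le(N/K)c(P)$. No edge of $P$ is removed by the edge deletions that define $G_x$, so $G_x$ has an $s$–$t$ path of cost at most $c(P)$. By induction, Step 3 supplies a vector that is at most $(\alpha_{r-1}+N/K)c(P)=\alpha_rc(P)$.

We turn to the running time. Since $n\le r+2$, Step 1 takes constant time. SPLIT takes $O(r^3)$ time, and the at most $db$ applications of Lemma 2 take $O^*(r^{d-2})$ time. The vectors $u(x)$ can be accumulated on the way down the recursion, so that each output vector is adjusted only once. By Lemma 3, the sum of $r^{d-2}$ over one level of the recursion is at most half the sum over the previous level. The total time is $O^*(m^{d-2})$, which proves Theorem 2. $\square$

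**7. Lower bounds.** Fix integers $k\ge2$, $L\ge1$ and $\rho\ge2$. Write the entries of a vector $x\in\{0,\dots,\rho^L-1\}^k$ with $L$ digits in base $\rho$. Call $x$ *balanced* if, in each position, its $k$ digits add up to $\rho-1$. The number of balanced vectors is
$$\binom{\rho+k-2}{k-1}^L\ge\frac{\rho^{(k-1)L}}{((k-1)!)^L}. \tag{5}$$

We build directed graphs in which each edge carries a label $(l,a)$, with $1\le l\le k$. The edge is *open* for $x$ if $x_l\ge a$. For $0\le j\le L$ and $1\le i\le k$, the graph $R_j^i$ will have a source and $\rho^j$ outputs, numbered from 0, and the following property:

$(*)$ For balanced $x$, exactly one output can be reached from the source by an open path. It is the number $\lfloor x_i/\rho^{L-j}\rfloor$ formed by the first $j$ digits of $x_i$.

The graph $R_0^i$ is a single vertex. To build $R_{j+1}^i$, order $1,\dots,k$ as $l_1,\dots,l_k$ with $l_k=i$. There are $k$ stages. Stage 1 is one copy of $R_j^{l_1}$, numbered $\sigma=0$, whose source is the new source. Each later stage $u$ consists of $\rho$ copies of $R_j^{l_u}$, numbered $\sigma=0,\dots,\rho-1$. The number $\sigma$ records the sum of the digits chosen so far.

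From output $a$ of copy $\sigma$ in stage $u$ we draw edges with labels
$$\big(l_u,\ (a\rho+y)\rho^{L-j-1}\big).$$
If $u<k$, there is one such edge for each digit $y$ with $\sigma+y\le\rho-1$, and it leads to the source of copy $\sigma+y$ in stage $u+1$. If $u=k$, there is only the edge with $y=\rho-1-\sigma$, and it leads to the new output $a\rho+y$.

Consider a path from the source to an output that is open for a balanced $x$. By induction, in stage $u$ it reaches the output given by the first $j$ digits of $x_{l_u}$. Its next edge is open exactly when $y$ is at most the next digit of $x_{l_u}$. The $k$ chosen digits add up to $\rho-1$, and so do the true digits. Hence they agree. Conversely, choosing the true digits gives an open path. This proves $(*)$.

The graphs are layered: each edge leads from one layer to the next, and the outputs lie in layer $h_j$, where $h_0=0$ and $h_{j+1}=k(h_j+1)$. The number $m_j$ of edges satisfies $m_{j+1}\le k\rho m_j+k\rho^{j+2}$, and therefore
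$$m_L\le Lk^L\rho^{L+1}. \tag{6}$$

Let $R$ be $R_L^1$, with source $s$ and with all outputs merged into $t$. Let $h=h_L$, which does not depend on $\rho$. By the argument above with $j=L-1$, an $s$–$t$ path open for a balanced $x$ contains an edge labeled $(l,x_l)$ for every $l$. Consequently, no $s$–$t$ path is open for two different balanced vectors.

Put $W=2h+1$. Give an edge labeled $(l,a)$ the cost $W^{a+1}$ in objective $l$, and the cost 1 in every other objective. Let $P_x$ be an $s$–$t$ path open for the balanced vector $x$. Then
$$2c_l(P_x)\le2hW^{x_l+1}<W^{x_l+2},\qquad l=1,\dots,k.$$
So every path of cost at most $2c(P_x)$ is open for $x$. By (i) and (ii), a 2-cover of $R$ contains a different vector for each balanced $x$.

Choose $L$ with $(k-1)/(L+1)<\eta$, and let $\rho$ tend to infinity. By (5) and (6), the number of balanced vectors is eventually at least $m^{k-1-\eta}$. Taking $k=d$ proves Theorem 3(b).

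For part (a), take $k=d-1$ and ignore the directions of the edges. Give every edge the cost 1 in objective $d$, and let $\epsilon=1/(2h)$. An $s$–$t$ path of cost at most $(1+\epsilon)c(P_x)$ has at most $h$ edges, so it advances one layer at every step. It is thus a directed path of $R$, and the same count applies. This gives at least $m^{d-2-\eta}$ vectors. $\square$

**8. Concluding remarks.** In the restricted shortest path problem the time limit must be met exactly. Theorem 2 does not survive the corresponding requirement that one objective be matched with factor 1. Connect in series $d-1$ bundles of $M$ parallel edges. Give the $i$th edge of bundle $l$ the cost $(2d)^i$ in objective $l$, the cost $M+1-i$ in objective $d$, and the cost 1 elsewhere. A path within a factor 2 of $P$ in the first $d-1$ objectives uses no higher-numbered edge than $P$ in any bundle. If it is also no worse in objective $d$, it equals $P$. So all $M^{d-1}$ paths are needed.

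Some restriction on $d$ is also necessary in Theorem 2. For $d=2$, a bundle of $m$ edges with costs $(4^i,4^{m-i})$ has no 2-cover with fewer than $m$ elements. We have made no attempt to optimize Lemma 3, and the least valid $d_0$ remains open.

Finally, the accuracy $\epsilon$ in Theorem 3(a) tends to zero with $\eta$. This rules out every bound $f(\epsilon)m^a$ with a constant $a<d-2$. It leaves open whether, for each fixed $\epsilon$, the undirected exponent is strictly smaller than $d-2$ when $d$ is large.

**References**

Ashvinkumar, V. (2026). A Deterministic Near-Linear Time Approximation Algorithm for Restricted Shortest Paths in Directed Graphs. arXiv:2610.18337.

Bringmann, K., Künnemann, M. and Węgrzycki, K. (2019). Approximating APSP without Scaling: Equivalence of Approximate Min-Plus and Exact Min-Max. *Proc. 51st ACM Sympos. Theory of Computing*, 943–954.

Carstensen, P. J. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.

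Chan, T. M. (2013). Klee's Measure Problem Made Easy. *Proc. 54th IEEE Sympos. Foundations of Computer Science*, 410–419.

Eppstein, D. (1994). Offline Algorithms for Dynamic Minimum Spanning Tree Problems. *J. Algorithms* **17** 237–250.

Hansen, P. (1980). Bicriterion Path Problems. In *Multiple Criteria Decision Making Theory and Application*, Springer, Berlin, 109–127.

Hassin, R. (1992). Approximation Schemes for the Restricted Shortest Path Problem. *Math. Oper. Res.* **17** 36–42.

Karger, D. R., Klein, P. N. and Tarjan, R. E. (1995). A Randomized Linear-Time Algorithm to Find Minimum Spanning Trees. *J. Assoc. Comput. Mach.* **42** 321–328.

Klein, P. N. and Sairam, S. (1992). A Parallel Randomized Approximation Scheme for Shortest Paths. *Proc. 24th ACM Sympos. Theory of Computing*, 750–758.

McDiarmid, C. (1989). On the Method of Bounded Differences. In *Surveys in Combinatorics, 1989*, Cambridge University Press, 148–188.

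Papadimitriou, C. H. and Yannakakis, M. (2000). On the Approximability of Trade-offs and Optimal Access of Web Sources. *Proc. 41st IEEE Sympos. Foundations of Computer Science*, 86–92.

Subbotovskaya, B. A. (1961). Realizations of Linear Functions by Formulas Using $\vee$, $\&$, $-$. *Soviet Math. Dokl.* **2** 110–112.

Tsaggouris, G. and Zaroliagis, C. (2009). Multiobjective Optimization: Improved FPTAS for Shortest Paths and Non-linear Objectives with Applications. *Theory Comput. Syst.* **45** 162–186.

Warburton, A. (1987). Approximation of Pareto Optima in Multiple-Objective, Shortest Path Problems. *Oper. Res.* **35** 70–79.
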